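# A Short Well-Posedness Proof for Function-Space BDDC in Constrained Sparse Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the well-posedness theory of Antil, Kirk, and Rakhimov for a function-space Balancing Domain Decomposition by Constraints (BDDC) preconditioner. The preconditioner acts on the semi-smooth Newton systems of elliptic optimal control with control bounds, $L^1$-sparsity, and penalized state constraints. We lift every interface problem back to the Lipschitz subdomains, where it becomes one fixed bilinear form restricted to a pair of state and adjoint spaces. One lemma on such pairs and one elimination lemma then yield the global–local equivalence, the solvability criteria for compatible primal constraints, and, when the local and coarse problems are invertible, the two-level additive Schwarz form. No index calculus is needed. If the partially assembled operator is invertible and the averaging acts componentwise, with the adjoint kernel contained in the state kernel, the argument also shows that the preconditioner is an isomorphism. Only its injectivity had been proved.

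## 1. Introduction

We reprove the main theoretical result of Antil, Kirk, and Rakhimov [1]: under explicit conditions on the primal constraints and the averaging, their BDDC preconditioner is well defined, injective, and of two-level additive Schwarz form. The underlying problem is posed on a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^d$. For $\alpha,\gamma>0$ and $\beta,\sigma\ge0$, one minimizes

$$
\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\mathcal U)}^2+\beta\|u\|_{L^1(\mathcal U)}
+\tfrac1{2\gamma}\|(y-y_b)_+\|_{L^2(\Omega)}^2+\tfrac1{2\gamma}\|(y_a-y)_+\|_{L^2(\Omega)}^2
$$

subject to $u_a\le u\le u_b$ and one of the state equations

$$
\begin{aligned}
&\text{(DC)}\quad -\Delta y+\sigma y=u\ \text{ in }\mathcal U:=\Omega, && y=0\ \text{ on }\partial\Omega,\\
&\text{(NC)}\quad -\Delta y+\sigma y=0\ \text{ in }\Omega, && \partial_ny=u\ \text{ on }\mathcal U:=\partial\Omega .
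\end{aligned}
$$

Each semi-smooth Newton step is a symmetric indefinite KKT system. An invertible indefinite form can become singular on a subspace, so the solvability of each subproblem in BDDC requires proof.

### 1.1. Domain decomposition for optimality systems

Heinkenschloss and Nguyen [6] decomposed the coupled optimality system of unconstrained elliptic control into subdomain problems. BDDC is due to Dohrmann [5], and Liu and Zhang [9] analyze it for an HDG discretization of an unconstrained control problem. For positive definite problems, Brenner and Sung [3] and Mandel and Sousedík [10] describe BDDC by restricting one bilinear form to nested spaces. Li and Widlund derive it by block elimination [7] and work with partially assembled problems that retain the interior unknowns [8]. We borrow these viewpoints.

### 1.2. The existing proof

The only proof known to us in the constrained function-space setting is that of [1]. It establishes the Fredholm property for double saddle-point operators, transfers it to Schur complements, and transfers it again to subspaces of finite codimension [1, Propositions A.3–A.5]. These steps use the index rules for adjoints, direct sums, products, and compact perturbations. Kernels are then determined in five places [1, Theorems 2.5, 3.15, 4.5, 4.17, and Proposition 4.9]. Static condensation is developed separately at the global, local, and coarse levels.

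We keep three ideas from [1]: treating the lower-order terms as compact, finding the kernel by a sign-flipped energy test (classical for saddle-point matrices, cf. [2]), and restricting the interface operator to the kernel of the averaging.

### 1.3. Contributions

- We replace the chain of transfers by one statement about the subdomain form, Lemma 2.2. It covers all closed state and adjoint spaces that differ by finitely many dimensions. Its proof consists of one explicit inverse modulo compact operators and, for nested spaces, two test vectors.
- We use one standard elimination lemma, Lemma A.1, for the trace map, the coarse projection, and the averaging operator. The last application improves injectivity of the preconditioner to invertibility under the same hypotheses.
- For compatible constraints, we show that the sufficient graph condition of [1] is also necessary.

The main result is Theorem 4.4. The supporting theorems of [1] are proved along the way, and none of its results is assumed.

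| Statement in [1] | Proved here in |
|---|---|
| Theorems 2.5, 3.15 (KKT problems) | Corollary 2.3 |
| Theorems 3.17, 4.1 (local and broken Schur complements) | Corollary 3.2 |
| Theorem 3.12 (global–local equivalence) | Theorem 3.3 |
| Theorems 4.5, 4.17 (partially assembled and dual problems) | Theorem 4.4(a), (b) |
| Theorem 4.7 (graph condition) | Theorem 4.4(c) |
| Theorems 4.15, 4.19 (coarse problem and two-level form) | Theorem 4.4(d) |
| Proposition 4.9 (injectivity) | Theorem 4.4(e) |

Remarks 2.4, 4.3, and 4.5 record hypotheses that the proofs in [1] use but its statements leave implicit. Like [1], we prove no convergence rate for GMRES.

Besides basic facts on Sobolev spaces [11], we use only the classical Fredholm alternative [4, Theorem 6.6]: *if $\mathsf C$ is a compact operator on a Hilbert space, then the range of $I+\mathsf C$ is closed and has finite codimension.*

### 1.4. Outline

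Section 2 studies restrictions of the KKT form. Section 3 passes to the interface, and Section 4 treats the preconditioner. Section 5 concludes. Appendix A contains the elimination lemma.

## 2. The linearized KKT system

All spaces are real Hilbert spaces, and all operators are bounded. Given a symmetric operator $\mathsf K:\mathcal X\to\mathcal X^\star$ and a closed subspace $\mathcal M$, we write $\mathsf K[\mathcal M]:\mathcal M\to\mathcal M^\star$ for the operator obtained by restricting its bilinear form to $\mathcal M\times\mathcal M$.

The kernel of a symmetric operator is the annihilator of its range. If that range is closed and of finite codimension, the operator is therefore Fredholm of index zero, and it is an isomorphism exactly when it is injective. The kernel and range of a block-diagonal operator are the products of those of its blocks, so these properties pass to each block.

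### 2.1. Function spaces and operators

Partition $\Omega$ into $N\ge2$ disjoint connected Lipschitz subdomains $\Omega_i$. Each interface $\Gamma_i:=\partial\Omega_i\cap\Omega$ has positive surface measure.

- In case (DC), let $V:=H_0^1(\Omega)$, $V_i:=\{v\in H^1(\Omega_i):v=0\text{ on }\partial\Omega_i\cap\partial\Omega\}$, and $\mathcal U_i:=\Omega_i$.
- In case (NC), let $V:=H^1(\Omega)$, $V_i:=H^1(\Omega_i)$, and $\mathcal U_i:=\partial\Omega_i\cap\partial\Omega$.

We equip $\widetilde V:=\prod_iV_i$ with the broken $H^1$ inner product $(\cdot,\cdot)_1$ and set $V_0:=\prod_i\{v\in V_i:v|_{\Gamma_i}=0\}$. Functions that vanish on $\Gamma_i$ extend by zero, so $V_0\subseteq V\subseteq\widetilde V$ are closed subspaces.

Let $U:=L^2(\mathcal U)$. Let $T:\widetilde V\to U$ be the embedding in case (DC) and the subdomainwise trace on $\partial\Omega$ in case (NC). Both $T$ and the embedding $\widetilde V\hookrightarrow L^2(\Omega)$ are compact [11].

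The Newton iterate enters through a state active set $\mathcal A_y\subseteq\Omega$ and a partition $\mathcal U=\mathcal A\,\dot\cup\,\mathcal I$ into active and inactive control sets. We allow arbitrary measurable sets. Put

$$
\omega:=1+\gamma^{-1}\chi_{\mathcal A_y},\qquad U_{\mathcal A}:=\{\mu\in U:\mu=0\text{ on }\mathcal I\},\qquad
a(v,w):=\sum_i\int_{\Omega_i}(\nabla v\cdot\nabla w+\sigma vw)\,dx .
$$

For closed subspaces $Y,P\subseteq\widetilde V$, let

$$
X(Y,P):=Y\times P\times U\times U_{\mathcal A}.
$$

The broken, conforming, and interior spaces are $\widetilde X:=X(\widetilde V,\widetilde V)$, $X:=X(V,V)$, and $X_I:=X(V_0,V_0)$. For $x=(y,p,u,\mu)$ and $x'=(v,q,w,\eta)$ in $\widetilde X$, define the symmetric form

$$
\langle\widetilde{\mathcal K}x,x'\rangle:=(\omega y,v)_{L^2(\Omega)}+a(p,v)+a(y,q)-(u,Tq)_U+(\alpha u+\mu-Tp,w)_U+(u,\eta)_U. \tag{2.1}
$$

Then $\mathcal K:=\widetilde{\mathcal K}[X]$ is the symmetrized Newton operator of [1, (2.10)]. Grouping the unknowns by subdomain gives $\widetilde X=\prod_iX_i$ and $X_I=\prod_iX_I^i$. Correspondingly,

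$$
\widetilde{\mathcal K}=\bigoplus_i\mathcal K_i,\qquad \mathcal K_{II}:=\widetilde{\mathcal K}[X_I]=\bigoplus_i\mathcal K_{II}^i .
$$

Finally, let $\mathbf 1_i$ be the indicator function of $\Omega_i$, and set

$$
\mathcal N_*:=\{i:\ \sigma=0,\ \ 1\in V_i,\ \ |\mathcal I\cap\mathcal U_i|=0\},\qquad
Z:=\operatorname{span}\{\mathbf 1_i:i\in\mathcal N_*\}.
$$

Since the subdomains are connected,

$$
Z=\{p\in\widetilde V:\ a(p,p)=0,\ \ Tp\in U_{\mathcal A}\}. \tag{2.2}
$$

### 2.2. Restrictions of the KKT operator

**Definition 2.1 (Admissible pair).** Two closed subspaces $Y,P$ of a Hilbert space form an *admissible pair* if $Y\cap P$ has finite codimension in both.

**Lemma 2.2 (Restricted KKT operators).** *Let $(Y,P)$ be an admissible pair in $\widetilde V$. Then $\widetilde{\mathcal K}[X(Y,P)]$ is Fredholm of index zero. If $P\subseteq Y$, its kernel is*

$$
\{(0,p,0,Tp):p\in P\cap Z\}.
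$$

*Proof. Step 1: Range.* Let $\mathsf K$ represent the form (2.1) in the inner product of $X(Y,P)$. Let $Q_Y,Q_P$ be the orthogonal projections of $\widetilde V$ onto $Y,P$. Write $a=(\cdot,\cdot)_1+(\sigma-1)(\cdot,\cdot)_{L^2(\Omega)}$. Every term of (2.1) in which $y$, $p$, $v$, or $q$ enters through $T$ or through the embedding into $L^2(\Omega)$ defines a compact operator. Hence $\mathsf K$ differs by a compact operator from

$$
\mathsf K_1x:=(Q_Yp,\ Q_Py,\ \alpha u+\mu,\ \chi_{\mathcal A}u).
$$

Define $\mathsf J$ on $X(Y,P)$ by

$$
\mathsf Jx:=(Q_Yp,\ Q_Py,\ \alpha^{-1}\chi_{\mathcal I}u+\mu,\ \chi_{\mathcal A}u-\alpha\mu).
$$

Then

$$
\mathsf K_1\mathsf Jx=(Q_YQ_Py,\ Q_PQ_Yp,\ u,\ \mu).
$$

This equals $x$ whenever $y,p\in Y\cap P$, so $\mathsf K_1\mathsf J-I$ has finite rank. Thus $\mathsf K\mathsf J-I$ is compact, and the Fredholm alternative shows that $\operatorname{ran}(\mathsf K\mathsf J)$ is closed and of finite codimension. The same holds for every subspace containing it, in particular for $\operatorname{ran}\mathsf K$.

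*Step 2: Kernel.* Let $x=(y,p,u,\mu)$ lie in the kernel. Testing (2.1) with $(y,-p,u,-\mu)$ gives

$$
(\omega y,y)_{L^2(\Omega)}+\alpha\|u\|_U^2=0,
$$

so $y=0$ and $u=0$. If $P\subseteq Y$, we may also test with $(p,0,\mu-Tp,0)$, which gives

$$
a(p,p)+\|\mu-Tp\|_U^2=0 .
$$

Hence $\mu=Tp$, and $p\in Z$ by (2.2). Conversely, if $p\in Z$ and $x=(0,p,0,Tp)$, then (2.1) vanishes for every $x'$. ∎

**Corollary 2.3 (Solvability of the KKT problems).** *The operators $\mathcal K$ and $\mathcal K_i$ are Fredholm of index zero. Moreover:*

(a) *$\mathcal K_{II}$ and all $\mathcal K_{II}^i$ are isomorphisms.*

(b) *$\mathcal K_i$ is an isomorphism if $i\notin\mathcal N_*$. Otherwise its kernel is spanned by $(0,\mathbf 1_i,0,T\mathbf 1_i)$.*

(c) *$\mathcal K$ is an isomorphism except in case (NC) with $\sigma=0$ and $|\mathcal I|=0$, where its kernel is spanned by $(0,1,0,1)$.*

*Proof.* Apply Lemma 2.2 with $Y=P$ equal to $V_0$, $\widetilde V$, and $V$ in turn. A constant that vanishes on $\Gamma_i$ is zero, so $V_0\cap Z=\{0\}$. An element of $V\cap Z$ is constant on $\Omega$. A nonzero constant belongs to $V\cap Z$ exactly in case (NC) with $\mathcal N_*=\{1,\dots,N\}$. ∎

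*Remark 2.4 (Floating subdomains).* In case (DC), $1\in V_i$ means that $\partial\Omega_i\cap\partial\Omega$ has surface measure zero. In [1] the Poincaré inequality is applied whenever this intersection is nonempty, which presupposes that it then has positive measure. With that reading, our set $\mathcal N_*$ is the one in [1, Theorem 4.1].

## 3. Domain decomposition

### 3.1. Interface operators

Let $V_{\Gamma_i}$ be the space of traces on $\Gamma_i$ of functions in $V_i$, with the quotient norm. The trace map $\operatorname{tr}:\widetilde V\to\widetilde V_\Gamma:=\prod_iV_{\Gamma_i}$ is a quotient map with kernel $V_0$. Since $V$ is closed and contains $V_0$, the space $V_\Gamma:=\operatorname{tr}V$ is closed and $V=\operatorname{tr}^{-1}(V_\Gamma)$. Set

$$
X_{\Gamma_i}:=V_{\Gamma_i}\times V_{\Gamma_i},\qquad
\widetilde X_\Gamma:=\widetilde V_\Gamma\times\widetilde V_\Gamma=\prod_iX_{\Gamma_i},\qquad
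X_\Gamma:=V_\Gamma\times V_\Gamma,\qquad Z_\Gamma:=\operatorname{tr}Z .
$$

The map $\tau x:=(\operatorname{tr}y,\operatorname{tr}p)$ takes $\widetilde X$ onto $\widetilde X_\Gamma$ and has kernel $X_I$. We denote its blocks by $\tau_i$.

By Corollary 2.3(a), Lemma A.1 applies to $\mathcal K_i$ and $\tau_i$. It provides the harmonic extension $\mathcal H_i$ and the local Schur complement $\mathcal S_{\Gamma_i}=\mathcal H_i^\star\mathcal K_i\mathcal H_i$. Let

$$
\mathcal H:=\bigoplus_i\mathcal H_i,\qquad
\widetilde{\mathcal S}_\Gamma:=\bigoplus_i\mathcal S_{\Gamma_i}=\mathcal H^\star\widetilde{\mathcal K}\mathcal H,\qquad
\mathcal S_\Gamma:=\widetilde{\mathcal S}_\Gamma[X_\Gamma].
$$

Thus $\tau\mathcal H=I$, and $\widetilde{\mathcal K}\mathcal H\xi$ vanishes on $X_I$ for every $\xi\in\widetilde X_\Gamma$.

**Proposition 3.1 (Restricted interface operators).** *Let $(Y_\Gamma,P_\Gamma)$ be an admissible pair in $\widetilde V_\Gamma$, and let $\mathcal M:=Y_\Gamma\times P_\Gamma$. Then $\widetilde{\mathcal S}_\Gamma[\mathcal M]$ is the Schur complement of $\widetilde{\mathcal K}[\tau^{-1}(\mathcal M)]$ along $\tau$, and it is Fredholm of index zero. If $P_\Gamma\subseteq Y_\Gamma$, then*

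$$
\ker\widetilde{\mathcal S}_\Gamma[\mathcal M]=\{0\}\times(P_\Gamma\cap Z_\Gamma)=\mathcal M\cap\ker\widetilde{\mathcal S}_\Gamma. \tag{3.1}
$$

*Proof.* Put $Y:=\operatorname{tr}^{-1}(Y_\Gamma)$ and $P:=\operatorname{tr}^{-1}(P_\Gamma)$, so that $\tau^{-1}(\mathcal M)=X(Y,P)$. Preimages under $\operatorname{tr}$ preserve closedness, inclusions, intersections, and codimensions. Hence Lemma 2.2 applies to $(Y,P)$.

The surjection $\tau:X(Y,P)\to\mathcal M$ still has kernel $X_I$, and $\mathcal H$ maps $\mathcal M$ into $X(Y,P)$. By the uniqueness in Lemma A.1, the associated extension is $\mathcal H|_{\mathcal M}$, so the Schur complement is $\widetilde{\mathcal S}_\Gamma[\mathcal M]$. Lemmas 2.2 and A.1(a) give the Fredholm property and the first equality in (3.1). The choice $\mathcal M=\widetilde X_\Gamma$ shows that $\ker\widetilde{\mathcal S}_\Gamma=\{0\}\times Z_\Gamma$, which gives the second. ∎

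The choices $\mathcal M=\widetilde X_\Gamma$ and $\mathcal M=X_\Gamma$ yield the following.

**Corollary 3.2 (Local, broken, and assembled Schur complements).** *The operators $\widetilde{\mathcal S}_\Gamma$ and $\mathcal S_{\Gamma_i}$ are Fredholm of index zero. If $i\notin\mathcal N_*$, then $\mathcal S_{\Gamma_i}$ is an isomorphism. Otherwise its kernel is spanned by $(0,1|_{\Gamma_i})$. The assembled operator $\mathcal S_\Gamma$ is the Schur complement of $\mathcal K$.*

### 3.2. Local subdomain problems

**Theorem 3.3 (Global–local equivalence).** *Let $f=(f_i)\in\widetilde X^\star$. A tuple $x=(x_i)\in\widetilde X$ belongs to $X$ and solves $\mathcal Kx=f|_X$ if and only if the following conditions hold.*

(a) *$\tau x\in X_\Gamma$, and each $\mathcal K_ix_i-f_i$ vanishes on $X_I^i$.*

(b) *The fluxes $\Lambda_i\in X_{\Gamma_i}^\star$, uniquely determined under (a) by $\mathcal K_ix_i-f_i=\tau_i^\star\Lambda_i$, satisfy $\sum_i\langle\Lambda_i,\xi_i\rangle=0$ for all $\xi\in X_\Gamma$.*

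*Under (a), condition (b) is the interface equation $\mathcal S_\Gamma\tau x=(\mathcal H^\star f)|_{X_\Gamma}$.*

*Proof.* Put $r:=\widetilde{\mathcal K}x-f$ and $\Lambda:=\mathcal H^\star r$. We have $X=\tau^{-1}(X_\Gamma)=X_I\oplus\mathcal HX_\Gamma$. Therefore $x\in X$ exactly when $\tau x\in X_\Gamma$. Likewise, $r$ vanishes on $X$ exactly when $r$ vanishes on $X_I$ and $\Lambda$ vanishes on $X_\Gamma$.

The operator $I-\mathcal H\tau$ maps into $X_I$. If $r$ vanishes on $X_I$, it follows that $r=\tau^\star\Lambda$, and this equation determines $\Lambda$ because $\tau$ is onto. It also follows that $\mathcal H^\star\widetilde{\mathcal K}(I-\mathcal H\tau)=0$, whence $\Lambda=\widetilde{\mathcal S}_\Gamma\tau x-\mathcal H^\star f$. ∎

## 4. The BDDC preconditioner

We recall the construction of [1] and then analyze it by applying Proposition 3.1 to three pairs of spaces.

### 4.1. Primal constraints

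**Definition 4.1 (Primal constraint family).** For $k=1,\dots,N_\Pi$, let $\mathcal N_k$ be a set of at least two subdomain indices. A *primal constraint family* consists of functionals $\ell_k^{i,\bullet}\in V_{\Gamma_i}^\star$, for $i\in\mathcal N_k$ and $\bullet\in\{y,p\}$, such that both spaces

$$
\widehat V_\Gamma^\bullet:=\{v\in\widetilde V_\Gamma:\ \ell_k^{i,\bullet}(v_i)=\ell_k^{j,\bullet}(v_j)\text{ for all }k\text{ and all }i,j\in\mathcal N_k\}
$$

contain $V_\Gamma$. The family is *compatible* if $\widehat V_\Gamma^p\subseteq\widehat V_\Gamma^y$.

Let $V_{\Delta_i}^\bullet\subseteq V_{\Gamma_i}$ be the common kernel of the functionals $\ell_k^{i,\bullet}$ with $i\in\mathcal N_k$. Then $V_\Delta^\bullet:=\prod_iV_{\Delta_i}^\bullet\subseteq\widehat V_\Gamma^\bullet$. The partially assembled and dual spaces are

$$
\widehat X_\Gamma:=\widehat V_\Gamma^y\times\widehat V_\Gamma^p,\qquad
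\widehat X_\Delta^i:=V_{\Delta_i}^y\times V_{\Delta_i}^p,\qquad
\widehat X_\Delta:=V_\Delta^y\times V_\Delta^p=\prod_i\widehat X_\Delta^i .
$$

They carry the operators

$$
\widehat{\mathcal S}_\Gamma:=\widetilde{\mathcal S}_\Gamma[\widehat X_\Gamma],\qquad
\widehat{\mathcal S}_{\Delta\Delta}^i:=\mathcal S_{\Gamma_i}[\widehat X_\Delta^i],\qquad
\widehat{\mathcal S}_{\Delta\Delta}:=\widetilde{\mathcal S}_\Gamma[\widehat X_\Delta]=\bigoplus_i\widehat{\mathcal S}_{\Delta\Delta}^i .
$$

**Definition 4.2 (Constraint graph).** Suppose there are numbers $m_k$ such that

$$
\ell_k^{i,p}(1|_{\Gamma_i})=m_k\qquad\text{for all }k\text{ and all }i\in\mathcal N_k\cap\mathcal N_*. \tag{4.1}
$$

The graph $\mathcal G_\Pi$ on $\{1,\dots,N\}$ joins $i\ne j$ if $i,j\in\mathcal N_k$ for some $k$ with $m_k\neq0$.

*Remark 4.3.* The graph in [1, Definition 4.6] presupposes a common value $m_k$ for all $i\in\mathcal N_k$, so (4.1) is no additional restriction. It follows from $V_\Gamma\subseteq\widehat V_\Gamma^p$ whenever some $e\in V$ equals one on every $\Omega_i$ with $i\in\mathcal N_*$. In case (NC), take $e=1$. In case (DC), a cutoff function works if the closures of these subdomains avoid $\partial\Omega$ (cf. Remark 2.4).

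### 4.2. Averaging and the coarse problem

An *averaging operator* is an operator $\mathcal W:\widehat X_\Gamma\to X_\Gamma$ that is the identity on $X_\Gamma$. When $\widehat{\mathcal S}_\Gamma$ is an isomorphism, the BDDC preconditioner is

$$
\mathcal P_{\mathrm{BDDC}}:=\mathcal W\widehat{\mathcal S}_\Gamma^{-1}\mathcal W^\star:X_\Gamma^\star\to X_\Gamma .
$$

Let $\jmath_i:\widehat X_\Delta^i\to\widehat X_\Gamma$ denote extension by zero, and put $\mathcal W_i:=\mathcal W\jmath_i$.

The coarse space $\widehat X_\Pi$ is the orthogonal complement of $\widehat X_\Delta$ in $\widehat X_\Gamma$; any other complement would serve as well. Its dimension is at most $2N_\Pi$, since $\widehat X_\Delta$ is the kernel of the $2N_\Pi$ shared constraint values. Let $\pi_\Pi:\widehat X_\Gamma\to\widehat X_\Pi$ be the projection with kernel $\widehat X_\Delta$. When $\widehat{\mathcal S}_{\Delta\Delta}$ is an isomorphism, Lemma A.1 applied to $\widehat{\mathcal S}_\Gamma$ and $\pi_\Pi$ defines the coarse basis operator $\mathcal H_\Pi$ and the coarse operator $\widehat{\mathcal S}_0=\mathcal H_\Pi^\star\widehat{\mathcal S}_\Gamma\mathcal H_\Pi$. Formula (A.1), with $E$ the inclusion of $\widehat X_\Pi$, shows that these are the operators used in [1].

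### 4.3. Well-posedness and two-level form

**Theorem 4.4 (Main theorem).** *In the setting of Section 2.1, the following statements hold for every primal constraint family.*

(a) *The space $\widehat X_\Gamma$ is closed and has finite codimension in $\widetilde X_\Gamma$. The operators $\widehat{\mathcal S}_\Gamma$, $\widehat{\mathcal S}_{\Delta\Delta}$, and $\widehat{\mathcal S}_{\Delta\Delta}^i$ are Fredholm of index zero, and $\widehat X_\Gamma\cap\ker\widetilde{\mathcal S}_\Gamma\subseteq\ker\widehat{\mathcal S}_\Gamma$.*

(b) *If the family is compatible, then*

$$
\ker\widehat{\mathcal S}_\Gamma=\widehat X_\Gamma\cap\ker\widetilde{\mathcal S}_\Gamma,\qquad
\ker\widehat{\mathcal S}_{\Delta\Delta}^i=\widehat X_\Delta^i\cap\ker\mathcal S_{\Gamma_i}. \tag{4.2}
$$

*In that case $\widehat{\mathcal S}_{\Delta\Delta}^i$ is an isomorphism if and only if $i\notin\mathcal N_*$ or $\ell_k^{i,p}(1|_{\Gamma_i})\ne0$ for some $k$. Likewise, $\widehat{\mathcal S}_\Gamma$ is an isomorphism if and only if $\widehat X_\Gamma\cap\ker\widetilde{\mathcal S}_\Gamma=\{0\}$, and then $\widehat{\mathcal S}_{\Delta\Delta}$ is an isomorphism too.*

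(c) *If the family is compatible and (4.1) holds, then $\dim\ker\widehat{\mathcal S}_\Gamma$ is the number of connected components of $\mathcal G_\Pi$ contained in $\mathcal N_*$. Thus $\widehat{\mathcal S}_\Gamma$ is an isomorphism if and only if every component has a vertex outside $\mathcal N_*$.*

(d) *Suppose $\widehat{\mathcal S}_{\Delta\Delta}$ is an isomorphism. Then $\widehat{\mathcal S}_\Gamma$ is an isomorphism if and only if $\widehat{\mathcal S}_0$ is. In that case, for every averaging operator,*

$$
\mathcal P_{\mathrm{BDDC}}=\sum_{i=1}^N\mathcal W_i(\widehat{\mathcal S}_{\Delta\Delta}^i)^{-1}\mathcal W_i^\star+(\mathcal W\mathcal H_\Pi)\,\widehat{\mathcal S}_0^{-1}(\mathcal W\mathcal H_\Pi)^\star. \tag{4.3}
$$

(e) *Suppose $\widehat{\mathcal S}_\Gamma$ is an isomorphism and the averaging operator has the form $\mathcal W(\xi^y,\xi^p)=(\mathcal W^y\xi^y,\mathcal W^p\xi^p)$ with $\ker\mathcal W^p\subseteq\ker\mathcal W^y$. Then $\mathcal P_{\mathrm{BDDC}}$ is an isomorphism. In particular, left preconditioning does not change the solutions of the interface equation.*

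*Proof.* (a) Each of the spaces $\widehat V_\Gamma^\bullet$ and $V_\Delta^\bullet$ is the common kernel of finitely many bounded functionals on $\widetilde V_\Gamma$, so it is closed and of finite codimension. Hence $(\widehat V_\Gamma^y,\widehat V_\Gamma^p)$ and $(V_\Delta^y,V_\Delta^p)$ are admissible pairs, and Proposition 3.1 applies. The kernel inclusion holds for any restriction of a form.

(b) The first pair is nested by assumption. To see that the second is nested, let $v_i\in V_{\Delta_i}^p$. Its extension by zero lies in $\widehat V_\Gamma^p\subseteq\widehat V_\Gamma^y$. Every $\mathcal N_k$ containing $i$ also contains some $j\neq i$, so $\ell_k^{i,y}(v_i)=\ell_k^{j,y}(0)=0$. Thus $v_i\in V_{\Delta_i}^y$.

Now (3.1) gives (4.2). The invertibility statements follow from (a), Corollary 3.2, and the inclusion $\widehat X_\Delta\subseteq\widehat X_\Gamma$.

(c) By (3.1), $\ker\widehat{\mathcal S}_\Gamma=\{0\}\times(\widehat V_\Gamma^p\cap Z_\Gamma)$. An element of $Z_\Gamma$ is a tuple of constants $(c_i)$ with $c_i=0$ for $i\notin\mathcal N_*$. By (4.1), it lies in $\widehat V_\Gamma^p$ exactly when $m_kc_i=m_kc_j$ for all $k$ and all $i,j\in\mathcal N_k$. This says that $(c_i)$ is constant on each component of $\mathcal G_\Pi$. The constant is free on a component contained in $\mathcal N_*$ and is zero on every other component.

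(d) Lemma A.1(b), applied to $\widehat{\mathcal S}_\Gamma$ and $\pi_\Pi$, gives the equivalence. Since $\widehat{\mathcal S}_{\Delta\Delta}$ is block diagonal, it also gives

$$
\widehat{\mathcal S}_\Gamma^{-1}=\sum_i\jmath_i(\widehat{\mathcal S}_{\Delta\Delta}^i)^{-1}\jmath_i^\star+\mathcal H_\Pi\widehat{\mathcal S}_0^{-1}\mathcal H_\Pi^\star .
$$

Composing with $\mathcal W$ and $\mathcal W^\star$ yields (4.3).

(e) Put $F^\bullet:=\ker\mathcal W^\bullet$, and recall that $\mathcal W^\bullet$ projects $\widehat V_\Gamma^\bullet$ onto $V_\Gamma$. If $\xi\in F^y\cap\widehat V_\Gamma^p$, then $\xi-\mathcal W^p\xi\in F^p\subseteq F^y$, so $\mathcal W^p\xi\in F^y\cap V_\Gamma=\{0\}$. Therefore $F^p=F^y\cap\widehat V_\Gamma^p$, which has finite codimension in $F^y$.

The pair $(F^y,F^p)$ is thus admissible and nested. By Proposition 3.1, the operator $\widehat{\mathcal S}_\Gamma[\ker\mathcal W]=\widetilde{\mathcal S}_\Gamma[F^y\times F^p]$ is Fredholm of index zero, with kernel

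$$
\ker\mathcal W\cap\ker\widetilde{\mathcal S}_\Gamma\subseteq\ker\widehat{\mathcal S}_\Gamma=\{0\}.
$$

It is therefore an isomorphism, and Lemma A.1 applies to $\widehat{\mathcal S}_\Gamma$ and $\pi=\mathcal W$. By the second identity in (A.2), $\mathcal P_{\mathrm{BDDC}}$ is the inverse of the Schur complement of $\widehat{\mathcal S}_\Gamma$ along $\mathcal W$. ∎

*Remark 4.5 (Compatibility is needed in (b)).* In [1], the second identity in (4.2) is displayed before compatibility is assumed (Theorem 4.17), and Corollary 4.18 omits that hypothesis. The proof there uses it, and it cannot be dropped.

Take $\sigma>0$ and $\mathcal I=\emptyset$. Impose a single constraint whose state part on $\Gamma_i$ is a face average $\ell$ and whose adjoint part is zero. Let $p\in V_i$ solve $a(p,v)=\ell(v|_{\Gamma_i})$ for all $v\in V_i$, and put $x:=(0,p,0,Tp)\in X_i$. By (2.1), $\mathcal K_ix=\tau_i^\star(\ell,0)$. Hence $\xi:=\tau_ix$ lies in $\widehat X_\Delta^i$ and satisfies $\mathcal S_{\Gamma_i}\xi=(\ell,0)$. This functional is nonzero but vanishes on $\widehat X_\Delta^i$. So $\xi$ lies in $\ker\widehat{\mathcal S}_{\Delta\Delta}^i$ and not in $\ker\mathcal S_{\Gamma_i}$.

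## 5. Conclusion

The interior, global, local, partially assembled, and dual problems of [1] all come from restricting the form (2.1) to an admissible pair of spaces. Such a restriction is Fredholm of index zero. When the adjoint space lies in the state space, it creates no new kernel. Together with block elimination, this gives the well-posedness theory and, under the hypotheses of Theorem 4.4(e), the invertibility of the preconditioner. The argument is qualitative and does not address how GMRES convergence depends on the mesh, the parameters, or the active sets.

## Appendix A. An auxiliary block-operator result

The following lemma is classical block Gaussian elimination, stated for an arbitrary surjection (cf. [2, 7] and [1, Section 3.2]).

**Lemma A.1 (Elimination).** *Let $\mathsf K:\mathcal X\to\mathcal X^\star$ be symmetric, let $\pi:\mathcal X\to\mathcal Y$ be surjective, and let $\iota$ be the inclusion of $\ker\pi$ in $\mathcal X$. Suppose $\mathsf K_0:=\mathsf K[\ker\pi]$ is an isomorphism. Then there is a unique operator $\mathsf H:\mathcal Y\to\mathcal X$ with $\pi\mathsf H=I$ and $\iota^\star\mathsf K\mathsf H=0$. The operator $\mathsf S:=\mathsf H^\star\mathsf K\mathsf H$, called the Schur complement of $\mathsf K$ along $\pi$, has the following properties.*

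(a) *$\ker\mathsf S=\pi(\ker\mathsf K)$, and $\mathsf S$ is Fredholm of index zero if and only if $\mathsf K$ is.*

(b) *$\mathsf S$ is an isomorphism if and only if $\mathsf K$ is, and then (A.2) below holds.*

*Proof.* Choose a bounded right inverse $E$ of $\pi$ and set

$$
\mathsf H:=E-\iota\mathsf K_0^{-1}\iota^\star\mathsf KE. \tag{A.1}
$$

Then $\pi\mathsf H=I$ and $\iota^\star\mathsf K\mathsf H=0$. The difference of two such operators maps into $\ker\mathsf K_0=\{0\}$, which proves uniqueness.

The map $\Theta(x_0,z):=\iota x_0+\mathsf Hz$ is an isomorphism from $\ker\pi\times\mathcal Y$ onto $\mathcal X$, with inverse $x\mapsto(x-\mathsf H\pi x,\pi x)$. Since $\mathsf K$ is symmetric and $\iota^\star\mathsf K\mathsf H=0$,

$$
\Theta^\star\mathsf K\Theta=\begin{bmatrix}\mathsf K_0&0\\0&\mathsf S\end{bmatrix}.
$$

As $\mathsf K_0$ is an isomorphism, comparing kernels and ranges gives (a) and the equivalence in (b). Inverting this identity, and then using $\pi\iota=0$ and $\pi\mathsf H=I$, gives

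$$
\mathsf K^{-1}=\iota\mathsf K_0^{-1}\iota^\star+\mathsf H\mathsf S^{-1}\mathsf H^\star,\qquad
\pi\mathsf K^{-1}\pi^\star=\mathsf S^{-1}. \tag{A.2}
$$

This completes the proof. ∎
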